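# Deriving Switched System Stability Rules With One Envelope

Claude

*Autonomous unpublished manuscript*

## Abstract

Stability of a switched system can be proved inside differential dynamic logic (dL) with four Lyapunov function rules due to Tan, Mitsch, and Platzer. The rules cover arbitrary, state-dependent, guarded, and time-dependent switching between finitely many polynomial differential equations, given positive definite, radially unbounded polynomial Lyapunov functions that meet each rule's decrease and switching conditions. This paper gives a shorter syntactic derivation of all four rules. One loop invariant, which keeps the current energy under the curve $U+W/(1+c^2t^2)$, yields both stability and pre-attractivity for every mechanism. Its preservation comes down to a one-line barrier calculation. No premise is strengthened, and one premise of the time-dependent rule is shown to be unnecessary. As in the original derivation, that rule uses elementary facts about the exponential function.

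## 1 Introduction

A switched system moves between several differential equations, and its stability depends on the switching mechanism as well as on the individual equations [5]. Lyapunov functions reduce the question to inequalities, but the right inequalities differ from one mechanism to the next. Tan, Mitsch, and Platzer [11] made this reduction checkable by *deriving* it in differential dynamic logic (dL) [8]. Their main theoretical result is the derivability of four proof rules for uniform global pre-asymptotic stability, called CLF, MLF, MLF$_G$, and MLF$_\tau$. Derivability says more than soundness, because it lets a theorem prover apply the rules without trusting anything new.

The derivations in [11] use two loop invariants per rule. For state-dependent and guarded switching, pre-attractivity follows the classical argument in two phases: the energy falls at a definite rate until it reaches a small level, and then it stays below that level. Time-dependent switching has its own argument with exponential bounds.

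This paper derives the same four rules from one invariant:

$$
\{\ \text{switch};\ \text{evolve}\ \}^*\quad \textbf{@invariant}\Big(\text{energy}<U+\frac{W}{1+c^2t^2}\Big).
$$

The bound on the right, called the *envelope*, stays in the band between $U>0$ and $U+W$. In that band the energy falls at some rate $k>0$ or faster, while the envelope falls at rate at most $cW$. If $cW<k$, the energy can never reach the envelope from below. This removes three sources of work:

- *The two phases.* The proof only examines states on the envelope, so it never asks whether the energy has already dropped below $U$.
- *The two specifications.* Taking $c=0$ gives stability, and taking $c>0$ gives pre-attractivity.
- *The separate mechanisms.* Each mechanism only has to say what "energy $<w$" means. The loop argument is done once.

Section 2 fixes the models, which have finitely many polynomial modes, and the calculus. Section 3 states the envelope rule and obtains the four rules of [11] as corollaries. Appendix A contains the complete derivations, which use none of the lemmas or corollaries of [11]. The implementation and case studies of [11] are not revisited.

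## 2 Background

The models and specifications in this section are those of [11, 13].

### 2.1 Switching Mechanisms as Hybrid Programs

Hybrid programs are built from assignments $x:=e$, tests $?Q$, and differential equations $x'=f(x)\,\&\,Q$, which evolve for any duration within the domain $Q$. They are combined by sequencing ($;$), choice ($\cup$), and repetition (${}^*$). The formula $[\alpha]\phi$ says that $\phi$ holds after every run of $\alpha$.

Let $\mathcal P$ be a finite nonempty set of modes, encoded as distinct numbers. The vector fields $f_p$ and Lyapunov functions $V_p$ are polynomial in $x=(x_1,\dots,x_n)$. Domains $Q_p$ and guards $G_{p,q}$ are formulas of first-order real arithmetic in $x$, except for the timer domains below. All of these may contain parameters that no program writes. Every model has the shape

$$
\alpha\equiv\alpha_i;\Big(\alpha_u;\bigcup_{p\in\mathcal P}(?A_p;F_p)\Big)^*, \tag{1}
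$$

where the initialization $\alpha_i$ and the controller $\alpha_u$ contain no differential equations, and $F_p$ is a differential equation with domain $Q_p$. Parts may be absent. An absent part is read as $?\mathit{true}$, and its proof step is skipped.

*State-dependent switching* $\alpha_{\rm state}$ has $F_p\equiv x'=f_p(x)\,\&\,Q_p$ and no $\alpha_i$, $\alpha_u$, or $A_p$. Arbitrary switching is the case $Q_p\equiv\mathit{true}$.

*Guarded switching* $\alpha_{\rm guard}$ has the same $F_p$, with $A_p\equiv(u=p)$ and

$$
\alpha_i\equiv\bigcup_p u:=p,\qquad
\alpha_u\equiv\bigcup_p\Big(?u=p;\bigcup_q(?G_{p,q};u:=q)\Big).
$$

*Time-dependent switching* $\alpha_{\rm time}$ has $F_p\equiv x'=f_p(x),\tau'=1\,\&\,Q_p$, with $Q_p\equiv(\tau\le\Theta_p)$, $A_p\equiv(u=p)$, and

$$
\alpha_i\equiv\tau:=0;\bigcup_p u:=p,\qquad
\alpha_u\equiv\bigcup_p\Big(?u=p;\bigcup_q(?\theta_{p,q}\le\tau;\tau:=0;u:=q)\Big).
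$$

The constants $\theta_{p,q}\ge0$ and $\Theta_p>0$ are dwell time bounds. For $\Theta_p=\infty$, the domain is $\mathit{true}$.

### 2.2 Stability as Quantified Safety

Write $\alpha,t'=1$ for $\alpha$ with a fresh clock $t$ added to each differential equation. Uniform global pre-asymptotic stability [3] is specified by $\mathrm{UGpAS}(\alpha)\equiv\mathrm{UStab}(\alpha)\land\mathrm{UGpAttr}(\alpha)$, where

$$
\begin{aligned}
\mathrm{UStab}(\alpha)&\equiv\forall\varepsilon{>}0\,\exists\delta{>}0\,\forall x\,\big(\|x\|<\delta\to[\alpha]\,\|x\|<\varepsilon\big),\\
\mathrm{UGpAttr}(\alpha)&\equiv\forall\varepsilon{>}0\,\forall\delta{>}0\,\exists T{\ge}0\,\forall x\,\big(\|x\|<\delta\to[t:=0;\alpha,t'=1]\,(t\ge T\to\|x\|<\varepsilon)\big).
\end{aligned}
$$

### 2.3 Proof Calculus

The derivations use first-order sequent rules, the rule $\mathbb R$ that proves valid formulas of first-order real arithmetic [14], and the following standard parts of dL [8, 9].

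- *Unfolding:* $[x:=e]\phi(x)\leftrightarrow\phi(e)$, $\ [?Q]\phi\leftrightarrow(Q\to\phi)$, $\ [\alpha;\beta]\phi\leftrightarrow[\alpha][\beta]\phi$, and $[\alpha\cup\beta]\phi\leftrightarrow[\alpha]\phi\land[\beta]\phi$.
- *Modal reasoning:* postconditions of the same program can be conjoined and weakened. Assumptions whose free variables are not written by a program remain available throughout it.

For $F\equiv x'=f(x)\,\&\,Q$, let $\mathcal L_fh=\nabla h\cdot f$ be the Lie derivative, and let $\succcurlyeq$ be $\ge$ or $>$. The remaining principles are

$$
\text{loop}\ \frac{\Gamma\vdash I\quad I\vdash[\alpha]I\quad I\vdash\phi}{\Gamma\vdash[\alpha^*]\phi}
\qquad
\text{Barr}\ \frac{Q,\ h=0\vdash\mathcal L_fh>0}{h\succcurlyeq0\vdash[F]\,h\succcurlyeq0}
$$

$$
\text{dW}\ \frac{Q\vdash\phi}{\Gamma\vdash[F]\phi}
\qquad
\text{DX}\ \ [F]\phi\leftrightarrow(Q\to\phi\land[F]\phi)\quad(x'\text{ not in }\phi,Q).
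$$

All four belong to the calculus used in [11]. Barr is the strict barrier certificate rule [10]. It is a special case of the invariance rule derived in [9], which also admits exponential terms.

Exponentials appear only for MLF$_\tau$, whose statement already contains them. The facts used are the derivative law, positivity, monotonicity, $e^0=1$, and $e^{a+b}=e^ae^b$.

A rule is *derivable* if its conclusion can be proved from its premises in this calculus. Free variables of a premise may be instantiated, since its universal closure follows by $\forall$R.

## 3 An Envelope Invariant for Switched System Stability

A premise that mentions a mode $p$ or $q$ freely is required for every such mode. All rules below share two premises, positive definiteness and radial unboundedness:

$$
\vdash V_p(0)=0\land\forall x\,(\|x\|>0\to V_p(x)>0), \tag{PD}
$$

$$
\vdash\forall b\,\exists\gamma\,\forall x\,(V_p(x)\le b\to\|x\|\le\gamma). \tag{RU}
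$$

### 3.1 The Envelope Rule

The energy of a switched system is a different term $E_p$ in each mode. It is therefore convenient to work with a formula $J(w)$, read as "the current energy is less than $w$". The loop invariant is $J(B)$, where

$$
B=U+\frac{W}{1+c^2t^2}.
$$

The floor $U>0$ keeps the envelope away from zero energy, where the rate of decrease vanishes. Squaring $t$ keeps $B$ in the band $(U,U+W]$ for every real $t$, so no auxiliary invariant about the clock is needed.

*Stability.* For $c=0$ the envelope is constant. Choosing $U$ and $W$ small confines the state to the $\varepsilon$-ball.

*Pre-attractivity.* For $c>0$ the envelope descends from $U+W$ towards $U$. A large $W$ covers the initial $\delta$-ball, and a small $U$ eventually forces the state into the $\varepsilon$-ball.

**Theorem 1 (UGpAS from an envelope).** *Let $\alpha$ have shape (1), let $J(w)$ be a modality-free formula, let $E_p$ be terms, and let $m>0$ be a constant term. Let $v,w$ be fresh for $\alpha$, $V_p$, and $E_p$. Then $\vdash\mathrm{UGpAS}(\alpha)$ is derivable in dL from (PD), (RU), and*

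$$
\begin{aligned}
&\text{(E1)}&&\textstyle\bigwedge_q mV_q<w\vdash[\alpha_i]J(w),\\
&\text{(E2)}&&\textstyle J(w)\vdash\bigvee_q V_q<mw,\\
&\text{(E3)}&&J(w)\vdash[\alpha_u]J(w),\\
&\text{(E4)}&&J(w),A_p\vdash[F_p]\,\forall v\,(J(v)\leftrightarrow E_p<v),\\
&\text{(E5)}&&\vdash\forall U{>}0\,\forall W{>}0\,\exists k{>}0\,\forall z\,(Q_p\land U\le E_p\le U+W\to\mathcal L_pE_p\le-k).
\end{aligned}
$$

*Here $z$ lists the variables written by $\alpha$, $\mathcal L_p$ is the Lie derivative along $F_p$, and (E4) is required both with and without the clock $t'=1$.*

Premises (E1) and (E2) compare the energy with the $V_p$, up to a factor $m$. Premise (E3) says that the controller does not raise the energy. Premises (E4) and (E5) say that in mode $p$ the energy is $E_p$ and falls at a definite rate on each band.

### 3.2 Arbitrary and State-Dependent Switching

Let $\overline{Q_p}$ be the real arithmetic formula for the closure of $Q_p$. The decrease premise of [11] is

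$$
\vdash\mathcal L_{f_p}V_p(0)=0\land\forall x\,\big(\|x\|>0\land\overline{Q_p}\to\mathcal L_{f_p}V_p(x)<0\big). \tag{LD}
$$

The model has no mode variable, so the energy must account for every mode that is currently available. Take $E_p=V_p$, $m=1$, and

$$
J(w)\equiv\Big(\bigvee_pV_p<w\Big)\land\bigwedge_p(Q_p\to V_p<w). \tag{2}
$$

The first conjunct also covers states outside all domains, so these need no separate proof.

**Corollary 2 (State-dependent switching, MLF).** *The sequent $\vdash\mathrm{UGpAS}(\alpha_{\rm state})$ is derivable in dL from (PD), (RU), (LD), and $\vdash Q_p\land Q_q\to V_p=V_q$.*

**Corollary 3 (State-dependent switching, CLF).** *If all $V_p$ are the same polynomial $V$, then $\vdash\mathrm{UGpAS}(\alpha_{\rm state})$ is derivable in dL from (PD), (RU), and (LD).*

### 3.3 Controlled Switching

#### 3.3.1 Guarded Switching

Here the variable $u$ selects the energy. Take $E_p=V_p$, $m=1$, and

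$$
J(w)\equiv\bigvee_p(u=p\land V_p<w). \tag{3}
$$

**Corollary 4 (Guarded switching, MLF$_G$).** *The sequent $\vdash\mathrm{UGpAS}(\alpha_{\rm guard})$ is derivable in dL from (PD), (RU), (LD), and $\vdash G_{p,q}\to V_q\le V_p$.*

#### 3.3.2 Time-Dependent Switching

Rule MLF$_\tau$ involves constants $\lambda_p$ and $\sigma>0$. A mode is *stable* if $\lambda_p>0$ and *unstable* otherwise. Unstable modes have finite $\Theta_p$, as the formulas below presuppose. Put $d_p=0$ and $R_p\equiv\mathit{true}$ for stable modes, and $d_p=\Theta_p$ and $R_p\equiv(\tau\le\Theta_p)$ for unstable ones. The rule in [11] mentions the two formulas

$$
\begin{aligned}
\mathit{Inv}_s&\equiv\tau\ge0\land\|x\|<\varepsilon\land\bigvee_p\big(u=p\land R_p\land V_p<We^{-\lambda_p(\tau-d_p)}\big),\\
\mathit{Inv}_a&\equiv\tau\ge0\land t\ge\tau\land\bigvee_p\big(u=p\land R_p\land V_p<We^{-\sigma(t-\tau)}e^{-\lambda_p(\tau-d_p)}\big).
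\end{aligned}
$$

Although $V_p$ can grow in an unstable mode, an exponential weight in the timer makes it decrease. Such weights are a standard device for hybrid systems [3, 6]. Let $\rho>0$ be the minimum of $\sigma$ and all positive $\lambda_p$, and take

$$
\begin{gathered}
E_p=V_p\,e^{\lambda_p(\tau-d_p)-\rho\tau},\qquad m=\sum_pe^{(\rho-\lambda_p)d_p},\\
J(w)\equiv\tau\ge0\land\bigvee_p(u=p\land Q_p\land E_p<w).
\end{gathered}\tag{4}
$$

**Corollary 5 (Time-dependent switching, MLF$_\tau$).** *For any constant $\sigma>0$, and with $\Theta_p$ finite for unstable modes, $\vdash\mathrm{UGpAS}(\alpha_{\rm time})$ is derivable in dL with exponentials from (PD), (RU),*

$$
\vdash\mathcal L_{f_p}V_p\le-\lambda_pV_p,\qquad\text{and}\qquad\mathit{Inv}_a\vdash[\alpha_u]\mathit{Inv}_a.
$$

The rule in [11] has the further premise $\mathit{Inv}_s\vdash[\alpha_u]\mathit{Inv}_s$, and its proof assumes $\sigma<\lambda_p$ for stable modes. Corollary 5 needs neither.

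## 4 Related Work

*Switched Systems.* The stability criteria behind the four rules are classical [1, 5, 16]. The two-phase argument for uniform attractivity is the usual one, and a recent instance for switched systems is [15, Theorem 2.7]. The other classical route bounds the Lyapunov function by the solution of a scalar comparison equation [4], and the envelope is a variant of that idea. Allowing a floor $U$ lets one explicit rational curve replace both the comparison equation and the analysis of its solutions. The compactness facts in Lemma 6 below are textbook material [4]. Doll and Shames [2] likewise use sublevel sets as a neighborhood basis in their Lean formalization of Lyapunov stability. These works reason about trajectories and do not give dL derivations.

*Deductive Stability Verification.* The closest work is that of Tan, Mitsch, and Platzer [11]. The specifications, the four rules, and the method of proving them by loop invariants are theirs. The table compares the derivations, counting CLF as an instance of MLF on both sides.

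| | Derivation in [11] | This paper |
|---|---|---|
| Loop arguments | Six, plus two for states outside all domains | One, with three choices of $J$ |
| Stability and pre-attractivity | Separate invariants | $c=0$ and $c>0$ |
| Differential equation principles | Differential invariants, differential cuts, DCC (for implications), Darboux inequalities, Barr, DX | Barr, DX, dW |
| Controller premises of MLF$_\tau$ | Two | One |

Tan and Platzer [12] use a decaying exponential bound in dL to prove exponential stability of a single differential equation. That argument assumes an exponential rate of decrease, which (LD) does not provide. Panja and Platzer [7] derive general comparison principles in dL with differential ghosts and apply them to control invariance. The envelope needs no ghosts, because its graph is given by a polynomial equation.

## 5 Conclusion

The four Lyapunov rules of [11] all follow from the fact that a quickly falling energy cannot reach a slowly falling envelope from below. This gives one syntactic derivation for both halves of the stability specification and for all three switching models, and it removes a premise from the time-dependent rule. The derivation has not been mechanized. Implementing Theorem 1 as a single prover tactic is a natural next step.

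## A Proofs

Below, to *choose* a number means to cut in an existential formula and Skolemize it. The resulting assumptions have no free variables written by the program, so they remain available in every later step.

**Lemma 6 (Arithmetic).** *The following are derivable from (PD) and (RU):*

- (a) $\forall\varepsilon{>}0\,\exists r{>}0\,\forall x\,(\bigvee_pV_p<r\to\|x\|<\varepsilon)$,
- (b) $\forall r{>}0\,\exists\delta{>}0\,\forall x\,(\|x\|<\delta\to\bigwedge_pV_p<r)$,
- (c) $\forall\delta{>}0\,\exists r{>}0\,\forall x\,(\|x\|<\delta\to\bigwedge_pV_p<r)$.

*For $\alpha_{\rm state}$ and $\alpha_{\rm guard}$, adding (LD) also yields*

- (d) *premise (E5) with $E_p=V_p$.*

*Proof.* Each implication from the premises to a claim is a formula of real arithmetic. By rule $\mathbb R$, it suffices to check that it is true for every value of the parameters. By (RU), the sets $\{V_p\le b\}$ are compact.

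For (a), $V_p$ is positive on the compact set $\{V_p\le1,\ \|x\|\ge\varepsilon\}$. Take $r\in(0,1]$ to be a lower bound for each $V_p$ on its set. Claim (b) is continuity at the origin, and (c) is boundedness of polynomials on balls. For (d), the set $\overline{Q_p}\cap\{U\le V_p\le U+W\}$ is compact and omits the origin, so $\mathcal L_{f_p}V_p$ has a negative upper bound on it. ∎

### Proof of Theorem 1

*Envelope.* Given $U,W>0$, use (E5) to choose one $k>0$ that works for all of the finitely many modes. Let $c\ge0$ satisfy $cW<k$, and put $s=1+c^2t^2$ and $B=U+W/s$. Formally, $\phi(B)$ abbreviates $\exists w\,((w-U)s=W\land\phi(w))$, where the equation determines $w$ because $s\ge1$. The claim is

$$
\bigwedge_q mV_q<B\ \vdash\ [\alpha,t'=1]\ \bigvee_qV_q<mB. \tag{5}
$$

Apply the loop rule after $\alpha_i$, with invariant $J(B)$. Neither $\alpha_i$ nor $\alpha_u$ writes a variable of $B$. Hence (E1) establishes the invariant, (E3) preserves it across $\alpha_u$, and (E2) gives the postcondition. After unfolding the choice and the tests, it remains to derive, for each $p$,

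$$
J(B),A_p\vdash[F_p,t'=1]\,J(B).
$$

Let $h=W-(E_p-U)s$, so that $h>0$ is equivalent to $E_p<B$. By (E4), the equivalence $J(B)\leftrightarrow h>0$ holds after every run of $F_p,t'=1$. By DX, the domain $Q_p$ may be assumed initially, and then the equivalence holds initially too. It therefore suffices to derive $h>0\vdash[F_p,t'=1]\,h>0$.

Apply Barr. If $Q_p$ holds and $h=0$, then $E_p-U=W/s\in(0,W]$, so $\mathcal L_pE_p\le-k$. Since $2ct\le s$, the Lie derivative of $h$ is

$$
-s\,\mathcal L_pE_p-2c^2t\,(E_p-U)\ \ge\ sk-cW\,\frac{2ct}{s}\ \ge\ k-cW\ >\ 0.
$$

This proves (5). For $c=0$, take $s=1$ and $B=U+W$. These do not mention $t$, and the same steps derive (5) for $\alpha$ without the clock.

Now fix $\varepsilon>0$, choose $r$ by Lemma 6(a), and put $U=r/(2m)$. The postcondition of (5) then implies $\|x\|<\varepsilon$ whenever $B\le2U$.

*Stability.* Take $W=U$ and $c=0$, so that $B=2U$. By Lemma 6(b), choose $\delta>0$ such that $\|x\|<\delta$ implies $\bigwedge_qmV_q<2U$. The version of (5) without the clock gives $\|x\|<\delta\vdash[\alpha]\,\|x\|<\varepsilon$. This proves $\mathrm{UStab}(\alpha)$.

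*Pre-attractivity.* Given $\delta>0$, use Lemma 6(c) to choose $W>0$ such that $\|x\|<\delta$ implies $\bigwedge_qmV_q<W$. With $k$ as above, take $c=k/(2W)$ and choose $T\ge0$ with $c^2T^2U\ge W$. After $t:=0$ the envelope is $U+W$, so $\|x\|<\delta$ implies the antecedent of (5). For $t\ge T$ the envelope is at most $2U$, so the postcondition of (5) implies $t\ge T\to\|x\|<\varepsilon$. This proves $\mathrm{UGpAttr}(\alpha)$. ∎

In the following applications of Theorem 1, the derivation of (E4) is the same with or without the clock.

### Proof of Corollaries 2 and 3

Use (2). Premises (E1)–(E3) are propositional, since $\alpha_i$ and $\alpha_u$ are absent and $\mathcal P$ is nonempty. Premise (E5) is Lemma 6(d).

For (E4), apply dW and assume $Q_p$. Then $J(v)$ implies $V_p<v$ by its second conjunct. Conversely, $V_p<v$ implies $J(v)$, because $V_q=V_p$ for every $q$ whose domain $Q_q$ holds.

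This proves Corollary 2. When all $V_p$ coincide, its last premise is trivial, which proves Corollary 3. ∎

### Proof of Corollary 4

Use (3). Premise (E1) follows by unfolding $\alpha_i$, and (E2) is propositional. Premise (E3) unfolds to the sequents $V_p<w,\ G_{p,q}\vdash V_q<w$, which follow from $G_{p,q}\to V_q\le V_p$. For (E4), the assumption $u=p$ persists because $F_p$ does not write $u$, and it reduces $J(v)$ to $V_p<v$. Premise (E5) is Lemma 6(d). ∎

### Proof of Corollary 5

Use (4), and write $E_p=V_pe^{\eta_p}$ with $\eta_p=\lambda_p(\tau-d_p)-\rho\tau$. By (PD), $V_p\ge0$. Both $\rho d_p$ and $-\lambda_pd_p$ are nonnegative, so $e^{\rho d_p}\le m$ and $e^{-\lambda_pd_p}\le m$.

(E1) After $\alpha_i$, $\tau=0$ and $u=p$ for some $p$. Then $Q_p$ holds and $E_p=V_pe^{-\lambda_pd_p}\le mV_p<w$.

(E2) Assume $\tau\ge0$, $Q_p$, and $E_p<w$. For stable $p$, $\eta_p=(\lambda_p-\rho)\tau\ge0$. For unstable $p$, $\lambda_p(\tau-\Theta_p)\ge0$ and so $\eta_p\ge-\rho\Theta_p$. In both cases $\eta_p\ge-\rho d_p$, which gives $V_p\le mE_p<mw$.

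(E3) Every $Q_q$ holds at $\tau=0$. Unfolding $\alpha_u$ therefore leaves, for each $p$ and $q$, the goal

$$
\tau\ge0,\ Q_p,\ \theta_{p,q}\le\tau,\ E_p<w\ \vdash\ V_qe^{-\lambda_qd_q}<w. \tag{6}
$$

Unfolding the same branch of the premise $\mathit{Inv}_a\vdash[\alpha_u]\mathit{Inv}_a$ gives

$$
\tau\ge0,\ t\ge\tau,\ R_p,\ \theta_{p,q}\le\tau,\ V_p<We^{-\sigma(t-\tau)}e^{-\lambda_p(\tau-d_p)}\ \vdash\ V_q<We^{-\sigma t}e^{\lambda_qd_q}.
$$

Instantiate $t$ with $\tau$ and $W$ with $we^{\sigma\tau}$ to obtain

$$
\tau\ge0,\ R_p,\ \theta_{p,q}\le\tau,\ V_pe^{\lambda_p(\tau-d_p)-\sigma\tau}<w\ \vdash\ V_qe^{-\lambda_qd_q}<w.
$$

This implies (6), because $Q_p$ implies $R_p$, and $V_pe^{\lambda_p(\tau-d_p)-\sigma\tau}\le E_p$ follows from $\rho\le\sigma$ and $\tau\ge0$.

(E4) Along $F_p$, the assumption $u=p$ persists, $Q_p$ holds by dW, and $\tau\ge0$ holds by Barr since $\tau'=1$. Together these reduce $J(v)$ to $E_p<v$.

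(E5) The premise on Lie derivatives gives

$$
\mathcal L_pE_p=e^{\eta_p}\big(\mathcal L_{f_p}V_p+(\lambda_p-\rho)V_p\big)\le-\rho E_p,
$$

so $k=\rho U$ works. ∎
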